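# A Short Proof of Topic Recovery through Data Dependent Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Rohban, Ishwar and Saligrama (2013) proved that data dependent projections, followed by clustering and constrained regression, recover a separable topic matrix from polynomially many documents. We give a short proof of their theorem, with the same algorithm, thresholds and assumptions. The only outside result used is Hoeffding's inequality. The main idea is to measure the regression error in the sup norm of the ratios Pr(word | topic)/Pr(word). The regression then takes one inequality, and the column normalization one weighted average. The argument also strengthens the theorem. It controls each topic in $\ell_1$, removes a factor $W^4$ from the sample complexity ($W$ is the vocabulary size), and improves the dependence on the accuracy from $\epsilon^{-4}$ to $\epsilon^{-2}$.

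## 1 Introduction

Take $M$ independent documents over a vocabulary of $W$ words, generated from $K<W$ topics. The topics are probability vectors and form the columns of an unknown $W\times K$ matrix $\boldsymbol\beta$. Document $m$ draws topic weights $\boldsymbol\theta^m$ from a fixed prior on the probability simplex, and then draws $N\ge2$ words independently from $\boldsymbol\beta\boldsymbol\theta^m$. The task is to estimate $\boldsymbol\beta$, up to the order of its columns.

We write $\mathbf a=\mathbb E\,\boldsymbol\theta^m$ and $\mathbf R=\mathbb E\,\boldsymbol\theta^m\boldsymbol\theta^{m\top}$. A single subscript on a matrix selects a row, a superscript selects a column, and $\mathbf e_i$ is a standard basis row vector. Word $i$ has probability $p_i=\boldsymbol\beta_i\mathbf a$. Words and topics of probability zero are discarded, so $\eta=\min_i p_i$ and all $a_k$ are positive.

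**Definition 1 (Separability).** Word $i$ is *novel* for topic $k$ if $\beta_{ik}$ is the only nonzero entry of $\boldsymbol\beta_i$. Let $\mathcal C_k$ be the set of such words. The matrix $\boldsymbol\beta$ is *separable* if no $\mathcal C_k$ is empty.

We assume separability throughout. Ding et al. (2013a) estimate $\boldsymbol\beta$ in three steps: they detect the novel words, group them by topic, and regress each word on one representative per group. Their main result (Theorem 4 of the arXiv version) assumes two conditions on the prior. We recall these in Section 5, together with the parameters $\lambda_\wedge,a_\wedge,\beta_\wedge,\zeta$. The result says that for $\epsilon<1$, all entries of $\boldsymbol\beta$ are recovered within $\epsilon$ with probability at least $1-3\delta$ once

$$
M\ge\max\left\{\frac{C_2'\,W^4\log\frac{WK}{\delta}}{\lambda_\wedge^2\eta^8\epsilon^4a_\wedge^8},\ \frac{C_1'\log\frac W\delta}{\beta_\wedge^2\eta^8\min(\lambda_\wedge^2\beta_\wedge^2,\zeta^2a_\wedge^2)}\right\},\tag{1}
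$$

where $C_1'$ and $C_2'$ are constants.

We prove this from first principles. Our proof replaces the first term of (1) by a constant times $\log(W/\delta)/(\lambda_\wedge^2\eta^4\epsilon^2)$, replaces $\eta^8$ by $\eta^4$ in the second term, and bounds the $\ell_1$ error of every column by $\epsilon$.

## 2 Related Work

Separability was used by Donoho and Stodden (2004) as a uniqueness condition for nonnegative matrix factorization. Arora, Ge and Moitra (2012) derived provable topic recovery from it. Arora et al. (2013) recover topics by regression over the simplex followed by Bayes' rule, with a different objective and a different novel word detector.

The only earlier proof of (1) that we know is the original one. It rests on tail bounds for products and quotients, four lemmas and three corollaries, followed by a separate probability estimate for each step of the algorithm. Later papers by its authors (Ding et al., 2013b, 2014, 2015) treat random projection algorithms under weaker conditions on the prior. The first of these already states a detection bound with $\eta^{-4}$.

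The closest later work is by Bing, Bunea and Wegkamp. In (2020a) they detect novel words by comparing entries of a normalized co-occurrence matrix, under an analogue of condition (P2) below. In (2020b) they analyze a quadratic program very close to the one considered here, and obtain $\ell_1$ rates that are minimax optimal in many regimes. That analysis requires novel word frequencies of order at least $\log(\max(M,W))/N$. It therefore does not cover fixed $N$ with $M\to\infty$, which (1) does.

Comparing an objective at its minimizer and at the true parameter is the standard "basic inequality" of least squares theory. Loh and Wainwright (2012) analyze possibly nonconvex quadratic objectives in this way, separating a deterministic argument from a deviation bound. We borrow that approach.

**Major Differences:** The algorithm, the normalized geometry and the population gaps (6) and (7) are due to Ding et al. (2013a). We rederive what we need of them. Our contribution is the error analysis. The original proof passes from uniform convergence of the objective to a Euclidean bound on the regression weights. It then carries tail bounds through a product, a sum of $W$ terms and a quotient. We divide the $k$th weight by $a_k$ and use the sup norm. Condition (P1) applies directly in these coordinates. The two sums that remain are averages, one over topics and one over words, so the sup norm bounds both with no dimension factor. The division by $a_k$ cancels when the columns are normalized.

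**Organization:** Section 3 introduces the coordinates and Section 4 recalls the algorithm. Section 5 states a guarantee for each step and deduces the main theorem. The Supplementary Materials give the complete proofs of these guarantees.

## 3 Topic Geometry

Define $W\times K$ matrices $\mathbf F=(f_{ik})$ and $(b_{ik})$, and a symmetric $W\times W$ matrix $\mathbf E$, by

$$
f_{ik}=\frac{\beta_{ik}}{p_i},\qquad b_{ik}=a_kf_{ik},\qquad \mathbf E=\mathbf F\mathbf R\mathbf F^\top .
$$

Thus $f_{ik}$ is the ratio Pr(word $i$ | topic $k$)/Pr(word $i$). Each row $\mathbf b_i$ is a probability vector, since $\sum_k a_k\beta_{ik}=p_i$.

**Proposition 1.** *Every $j\in\mathcal C_k$ has $\mathbf f_j=\mathbf e_k/a_k$. For any representatives $j_k\in\mathcal C_k$ and any word $i$,*

$$
\mathbf f_i=\sum_k b_{ik}\,\mathbf f_{j_k}.\tag{2}
$$

*Consequently, for every word $i$ there is a novel word $j$ with $E_{ij}\ge E_{ii}$.*

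**Proof.** If $j\in\mathcal C_k$, then $p_j=\beta_{jk}a_k$. This gives the first claim, and (2) follows coordinatewise. By (2), $E_{ii}=\sum_k b_{ik}E_{ij_k}$, and an average is at most its largest term. ∎

## 4 The Algorithm

This section restates Algorithms 1, 4 and 5 of Ding et al. (2013a), which take thresholds $d,\gamma>0$.

Split each document into two nonempty parts, independently of its content. Let $\mathbf X$ and $\mathbf X'$ be the resulting $W\times M$ word frequency matrices, whose columns sum to one. Given $\boldsymbol\theta^m$, their $m$th columns are independent, each with mean $\boldsymbol\beta\boldsymbol\theta^m$. Let $\widetilde{\mathbf X}$ and $\widetilde{\mathbf X}'$ be these matrices with rows rescaled to sum to one, and put

$$
\mathbf C=M\,\widetilde{\mathbf X}'\widetilde{\mathbf X}^\top,\qquad D_{ij}=C_{ii}-2C_{ij}+C_{jj},\qquad \hat p_i=\frac1M\sum_m X_{im}.
$$

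Note that $\sum_i\hat p_i=1$. A run in which some step is undefined counts as a failure.

### 4.1 Novel Word Detection

The data dependent projection (DDP) test accepts word $i$ if $C_{ii}-C_{ij}\ge\gamma/2$ for every $j$ with $D_{ij}\ge d/2$.

### 4.2 Novel Word Clustering

Join two accepted words $i,j$ when $D_{ij}\le d/2$. Choose any one word from each connected component, and call these $j_1,\dots,j_K$.

### 4.3 Topic Matrix Estimation

For each word $i$, let $\hat{\mathbf b}_i$ be any minimizer, over probability vectors $\mathbf z\in\mathbb R^K$, of

$$
M\Big(\widetilde{\mathbf X}_i-\sum_kz_k\widetilde{\mathbf X}_{j_k}\Big)\Big(\widetilde{\mathbf X}'_i-\sum_kz_k\widetilde{\mathbf X}'_{j_k}\Big)^{\!\top}=\mathbf u(\mathbf z)\,\mathbf C\,\mathbf u(\mathbf z)^\top,\tag{3}
$$

where $\mathbf u(\mathbf z)=\mathbf e_i-\sum_kz_k\mathbf e_{j_k}$. The output $\widehat{\boldsymbol\beta}$ is the matrix $(\hat p_i\hat b_{ik})$ with its columns rescaled to sum to one.

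## 5 Statistical Complexity Analysis

We make the same assumptions on the prior as Ding et al. (2013a).

**(P1)** All eigenvalues of $\mathbf R$ are at least $\lambda_\wedge>0$, and all $a_k$ are at least $a_\wedge>0$.

**(P2)** For some $\zeta>0$ and all $k\ne l$, $\ \dfrac{R_{kk}}{a_k^2}-\dfrac{R_{kl}}{a_ka_l}\ge\zeta$.

Let $\beta_\wedge>0$ be a lower bound on the nonzero entries of $\boldsymbol\beta$. The numbers $\lambda_\wedge,a_\wedge,\beta_\wedge,\eta$ are all at most $1$. From here on we assume (P1) and (P2) and use the original thresholds

$$
d=\lambda_\wedge\beta_\wedge^2,\qquad\gamma=\zeta a_\wedge\beta_\wedge .
$$

Randomness enters through a single event. Let $\mathcal G_t$ be the event that $\mathbf C$ is defined and

$$
|C_{ij}-E_{ij}|\le t\quad\text{and}\quad|\hat p_i/p_i-1|\le t\qquad\text{for all }i,j.\tag{4}
$$

**Lemma 1.** *For $0<t\le1$, the event $\mathcal G_t$ fails with probability at most $4W^2\exp(-M\eta^4t^2/32)$.*

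The proof is in Section A.1. The next three theorems are deterministic.

### 5.1 Novel Word Detection Consistency

**Theorem 1.** *If $\mathcal G_t$ holds with $t\le\min(d,\gamma)/10$, then DDP accepts exactly the novel words.*

*Proof Sketch.* With $\mathbf E$ in place of $\mathbf C$, every comparison that matters has a margin of at least $d/2$ or $\gamma/2$. The errors allowed by (4) are too small to reverse it. See Section A.2.

### 5.2 Novel Word Clustering Consistency

**Theorem 2.** *Under the hypothesis of Theorem 1, the connected components in Section 4.2 are $\mathcal C_1,\dots,\mathcal C_K$.*

*Proof Sketch.* Clustering compares $D_{ij}$ with $d/2$ for pairs of novel words, and the proof of Theorem 1 has already settled those comparisons. See Section A.2.

### 5.3 Topic Estimation Consistency

**Theorem 3.** *If $j_k\in\mathcal C_k$ for all $k$ and $\mathcal G_t$ holds with $t\le\lambda_\wedge/10$, then*

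$$
\max_k\|\widehat{\boldsymbol\beta}^k-\boldsymbol\beta^k\|_1\le 10t/\lambda_\wedge .
$$

*Proof Sketch.* Moving the ratios $f_{ik}$ by $r$ in sup norm raises the population objective by at least $\lambda_\wedge r^2$, while the noise can offset at most $4tr$. So the fitted ratios are within $4t/\lambda_\wedge$ of the true ones. Their contribution to the error of a column is an average over words. See Section A.3.

Together these give the main theorem.

**Theorem 4.** *Let $\boldsymbol\beta$ be separable, let (P1) and (P2) hold, and let $\epsilon,\delta\in(0,1)$. If*

$$
M\ge\frac{12800\,\log(W/\delta)}{\eta^4\,\min\big(\lambda_\wedge\beta_\wedge^2,\ \zeta a_\wedge\beta_\wedge,\ \lambda_\wedge\epsilon\big)^2},\tag{5}
$$

*then with probability at least $1-\delta$, after a reordering of columns,*

$$
\max_{i,k}|\widehat\beta_{ik}-\beta_{ik}|\le\max_k\|\widehat{\boldsymbol\beta}^k-\boldsymbol\beta^k\|_1\le\epsilon .
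$$

*In particular, this holds under (1) with $C_1'=C_2'=12800$, and $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability as $M\to\infty$.*

**Proof.** Take $t=\min(d,\gamma,\lambda_\wedge\epsilon)/10$. By Lemma 1 and (5), $\mathcal G_t$ fails with probability at most $4W^2(\delta/W)^4\le\delta$, since $W\ge2$. On $\mathcal G_t$, Theorems 1 and 2 let us order the representatives so that $j_k\in\mathcal C_k$. Theorem 3 then gives the error bound. Convergence in probability follows because $\epsilon$ and $\delta$ are arbitrary.

Finally, the second denominator in (1) equals $\eta^8\min(d,\gamma)^2$, which is at most $\eta^4\min(d,\gamma)^2$. The first is at most $\eta^4(\lambda_\wedge\epsilon)^2$. Both numerators are at least $12800\log(W/\delta)$. Hence (1) implies (5). ∎

## 6 Conclusion and Discussion

Table 1 compares the two proofs. The factors $W^4$ and $a_\wedge^{-8}$ and the extra $\epsilon^{-2}$ in (1) all arise in steps that the present argument omits. This is why the shorter proof gives the better bound.

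**Table 1.** Two analyses of the same algorithm. Here $t$ is the entrywise error of $\mathbf C$.

| | Ding et al. (2013a) | This paper |
|---|---|---|
| Probability | Tail bounds carried through each step | One event |
| Detection and clustering | Convergence of random index sets, and separate union bounds | One deterministic dichotomy, (8) |
| Regression | Uniform convergence and curvature, with error of order $\sqrt t$ | One inequality, (9), with error of order $t$ |
| Normalization | Tail bounds for a product, a $W$-term sum and a quotient | One average, (10) |
| Error controlled | Entrywise | $\ell_1$ in every column |

We do not claim that (5) is optimal. Like (1), it does not improve with the document length $N$, and it still depends on the vocabulary size through $\eta\le1/W$. Neither bound concerns the random projection variants of the algorithm.

## References

- S. Arora, R. Ge and A. Moitra (2012). Learning topic models – going beyond SVD. *FOCS*. arXiv:1204.1956.
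- S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu and M. Zhu (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*. arXiv:1212.4777.
- X. Bing, F. Bunea and M. Wegkamp (2020a). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26. arXiv:1805.06837.
- X. Bing, F. Bunea and M. Wegkamp (2020b). Optimal estimation of sparse topic models. *JMLR* 21. arXiv:2001.07861.
- W. Ding, M. H. Rohban, P. Ishwar and V. Saligrama (2013a). Topic discovery through data dependent and random projections. *ICML*, PMLR 28(3):1202–1210. arXiv:1303.3664.
- W. Ding, P. Ishwar, M. H. Rohban and V. Saligrama (2013b). Necessary and sufficient conditions for novel word detection in separable topic models. arXiv:1310.7994.
- W. Ding, M. H. Rohban, P. Ishwar and V. Saligrama (2014). Efficient distributed topic modeling with provable guarantees. *AISTATS*, PMLR 33:167–175.
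- W. Ding, P. Ishwar and V. Saligrama (2015). Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery. arXiv:1508.05565.
- D. Donoho and V. Stodden (2004). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems* 16.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58:13–30.
- P.-L. Loh and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40(3):1637–1664.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Hoeffding's inequality (1963) states that an average of $M$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2Ms^2}$. Apply it with $s=t\eta^2/8$ to the $W^2+2W\le2W^2$ averages

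$$
\hat p_i,\qquad \hat p_i'=\frac1M\sum_mX'_{im},\qquad \hat P_{ij}=\frac1M\sum_mX'_{im}X_{jm}.
$$

Their means are $p_i$, $p_i$ and $P_{ij}=\boldsymbol\beta_i\mathbf R\boldsymbol\beta_j^\top=p_ip_jE_{ij}$, the last by conditional independence. Outside an event of the stated probability, all of them are within $s$ of their means.

In that case $\hat p_i/p_i$ and $\hat p'_i/p_i$ are within $s/\eta\le t/8$ of $1$. So $\mathbf C$ is defined, and $\rho=\hat p'_i\hat p_j/(p_ip_j)$ satisfies $|\rho-1|\le3s/\eta\le1/2$. Also $0\le E_{ij}\le1/\eta$, because $0\le P_{ij}\le p_i$. Since $C_{ij}=\hat P_{ij}/(\hat p'_i\hat p_j)$,

$$
|C_{ij}-E_{ij}|=\frac1\rho\left|\frac{\hat P_{ij}-P_{ij}}{p_ip_j}+(1-\rho)E_{ij}\right|\le2\left(\frac s{\eta^2}+\frac{3s}{\eta^2}\right)=t.\qquad∎
$$

### A.2 Proof of Theorems 1 and 2

Let $i\in\mathcal C_k$ and $j\notin\mathcal C_k$. Some $l\ne k$ has $f_{jl}\ge\beta_{jl}\ge\beta_\wedge$, whereas $f_{il}=0$. By (P1),

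$$
E_{ii}-2E_{ij}+E_{jj}=(\mathbf f_i-\mathbf f_j)\mathbf R(\mathbf f_i-\mathbf f_j)^\top\ge\lambda_\wedge\beta_\wedge^2=d.\tag{6}
$$

By (2) and (P2),

$$
E_{ii}-E_{ij}=\sum_hb_{jh}\left(\frac{R_{kk}}{a_k^2}-\frac{R_{kh}}{a_ka_h}\right)\ge\zeta a_lf_{jl}\ge\gamma.\tag{7}
$$

The left side of (6) is symmetric in $i,j$, vanishes for two novel words of the same topic, and differs from $D_{ij}$ by at most $4t<d/2$. So whenever at least one of two words $i,j$ is novel,

$$
D_{ij}<d/2\ \text{ if both lie in the same }\mathcal C_k,\qquad D_{ij}>d/2\ \text{ otherwise.}\tag{8}
$$

By (8), a word $i\in\mathcal C_k$ is tested only against words $j\notin\mathcal C_k$. For these, (7) gives $C_{ii}-C_{ij}\ge\gamma-2t>\gamma/2$, so $i$ is accepted.

By (8), a non-novel word $i$ is tested against every novel word. The novel word $j$ supplied by Proposition 1 has $C_{ii}-C_{ij}\le2t<\gamma/2$, so $i$ is rejected.

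Finally, (8) says that the graph on the accepted words is the disjoint union of the cliques $\mathcal C_1,\dots,\mathcal C_K$. ∎

### A.3 Proof of Theorem 3

Put $\hat f_{ik}=\hat b_{ik}/a_k$ and $\boldsymbol\Delta=\mathbf C-\mathbf E$.

*Regression.* Fix a word $i$ and let $r=\|\hat{\mathbf f}_i-\mathbf f_i\|_\infty$. In the notation of (3), let $\mathbf u=\mathbf u(\mathbf b_i)$ and $\hat{\mathbf u}=\mathbf u(\hat{\mathbf b}_i)$. Both have $\ell_1$ norm at most $2$. Proposition 1 and $\sum_ka_k=1$ give

$$
\mathbf u\mathbf F=\mathbf 0,\qquad\hat{\mathbf u}\mathbf F=\mathbf f_i-\hat{\mathbf f}_i,\qquad\|\mathbf u-\hat{\mathbf u}\|_1=\sum_ka_k|\hat f_{ik}-f_{ik}|\le r .
$$

Since $\mathbf b_i$ is feasible, $\hat{\mathbf u}\mathbf C\hat{\mathbf u}^\top\le\mathbf u\mathbf C\mathbf u^\top=\mathbf u\boldsymbol\Delta\mathbf u^\top$. Using (P1) in the first step and $|\Delta_{hl}|\le t$ in the last, we get

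$$
\lambda_\wedge r^2\le\hat{\mathbf u}\mathbf E\hat{\mathbf u}^\top\le\mathbf u\boldsymbol\Delta\mathbf u^\top-\hat{\mathbf u}\boldsymbol\Delta\hat{\mathbf u}^\top=(\mathbf u-\hat{\mathbf u})\boldsymbol\Delta\mathbf u^\top+\hat{\mathbf u}\boldsymbol\Delta(\mathbf u-\hat{\mathbf u})^\top\le4tr.\tag{9}
$$

Hence $|\hat f_{ik}-f_{ik}|\le4t/\lambda_\wedge$ for all $i$ and $k$.

*Normalization.* Fix a topic $k$ and let $y_i=\hat p_i\hat f_{ik}\ge0$. Recall that $\beta_{ik}=p_if_{ik}$, and that $(\hat p_i)_i$ and $\boldsymbol\beta^k$ are probability vectors. Therefore

$$
\|\mathbf y-\boldsymbol\beta^k\|_1\le\sum_i\hat p_i\,|\hat f_{ik}-f_{ik}|+\sum_i\beta_{ik}\left|\frac{\hat p_i}{p_i}-1\right|\le\frac{4t}{\lambda_\wedge}+t\le\frac{5t}{\lambda_\wedge}.\tag{10}
$$

This is at most $1/2$, so $\mathbf y\ne\mathbf 0$. The $k$th column before rescaling is $a_k\mathbf y$, so $\widehat{\boldsymbol\beta}^k=\mathbf y/\|\mathbf y\|_1$. Thus

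$$
\|\widehat{\boldsymbol\beta}^k-\mathbf y\|_1=\big|1-\|\mathbf y\|_1\big|\le\|\boldsymbol\beta^k-\mathbf y\|_1 .
$$

The triangle inequality and (10) now give $\|\widehat{\boldsymbol\beta}^k-\boldsymbol\beta^k\|_1\le10t/\lambda_\wedge$. ∎
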